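\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\says}{\mathrel{\mathsf{says}}}
\newcommand{\on}{\mathrel{\mathsf{on}}}
\newcommand{\spk}{\Rrightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\biimp}{\Leftrightarrow}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\sees}{\rightsquigarrow}
\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Upd}{\mathit{Upd}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Nexus Authorization Logic (NAL): \\
The Decision Problem for \\ Propositional Kripke Consequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
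The Kripke semantics of Nexus Authorization Logic (NAL) [Hirsch and
Clarkson 2012] includes a frame condition, F1, whose usual purpose is to
support a possibility modality. NAL has no such modality, yet F1 is shown
here to make its propositional semantics undecidable. Given a finite set of
unrestricted delegations, its semantic consequences in the propositional
language of $\mathsf{says}$ are decidable if and only if no principal
speaks for two principals neither of which speaks for the other. One
restricted delegation between two unrelated principals can also cause
undecidability. Without F1, all of these problems are decidable.
\end{abstract}

\section{Introduction}

An authorization logic turns an access control decision into a question of
logical consequence: does a request follow from the statements and
delegations that principals have made? Nexus Authorization Logic (NAL), due
to Schneider et al.~\cite{SWS11}, is a constructive logic of this kind.
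Hirsch and Clarkson~\cite{HC12} revised NAL and gave it a Kripke semantics.
NAL is first order, so consequence is undecidable in general. Its
propositional part looks harmless, because comparable logics with
$\mathsf{says}$ and speaks-for are decidable~\cite{GA08,GGN12}.

The semantics of NAL differs from those of the latter logics in imposing a
frame condition called F1. Hirsch and Clarkson observe that F1 could be
dropped, since it serves the soundness of a $\Diamond$ modality that NAL
lacks. Their later logic FOCAL does drop it, with a recommendation to restore
it if $\Diamond$ is ever added~\cite{HC13}.

Here, we show that F1 makes $\mathsf{say}$s and delegation strong enough to
simulate any computation, and we determine exactly which sets of
unrestricted delegations permit the simulation. Call such a set
\emph{forked} if, according to its reflexive and transitive closure, some
principal speaks for two principals neither of which speaks for the other.
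Our queries are propositional formulas built with $\mathsf{says}$.
\begin{itemize}
\item The consequences of any finite forked set are undecidable. So are the
consequences of one suitably chosen restricted delegation between two
unrelated principals (theorem~\ref{thm:undec}).
\item The consequences of any finite set of unrestricted delegations that is
not forked are decidable (theorem~\ref{thm:dec}).
\item If F1 is removed, or if the logic is made classical, the consequences
of every finite set of propositional delegations, restricted or not, are
decidable (theorem~\ref{thm:nof1}).
\end{itemize}
These results are about Kripke consequence, not about derivability in the NAL
proof system.

F1 and its companion F2 are the frame conditions of the intuitionistic modal
logic IK~\cite{FS84,PS86,Sim94}. It is known that F1 validates additional
$\Diamond$-free formulas~\cite{Gre99,DM23,dGSC25}. Decidability for a single
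transitive modality was long open. It was established for IS4 and IK4 by
Girlando et al.~\cite{GKMMS23,GKMS26}, and for IK4 by Piazza~\cite{Pia26},
who uses Kruskal's tree theorem. Kruskal's theorem was applied earlier to
products with expanding domains~\cite{GKWZ06}. Our decision procedure follows
that approach. It does not treat $\Diamond$, but it must handle several
modalities, inclusions between them, and NAL's weak form of density. On the
negative side, Lyon~\cite{Lyo25} shows that the general validity problem for
intuitionistic grammar logics inherits undecidability from the classical one.
Our problems have decidable classical counterparts, so they need a different
argument. That argument also shows that global consequence in IK is
undecidable without using $\Diamond$ (corollary~\ref{cor:ik}).

We assume familiarity with Kripke semantics for constructive logic. The
proofs rely on three classical results, stated where they are used: the
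universality of two-counter machines, Friedman's extension of Kruskal's
theorem, and the decidability of the monadic theory of finite trees.

\section{Syntax}

Fix a finite set of \emph{names} for principals, ranged over by $p$ and $q$,
and a countably infinite set of \emph{atoms} $\alpha$. In NAL, names are
constants and atoms are nullary relations. \emph{Formulas} are given by
\[
\phi ::= \true \mid \false \mid \alpha \mid \phi\wedge\phi \mid
\phi\vee\phi \mid \phi\imp\phi \mid p\says\phi .
\]
We abbreviate $\phi\imp\false$ as $\neg\phi$, and we define $\biimp$ as usual.

A \emph{delegation} is either \emph{unrestricted}, $p\spk q$, or
\emph{restricted}, $p\spk q\on\rho$, where $\rho$ is a formula. (NAL's
restricted delegation also binds a variable, which is vacuous here.) A
\emph{policy} $\Delta$ is a finite set of delegations. It is
\emph{unrestricted} if all its members are.

Given $\Delta$, write $p\preceq q$ if a chain of zero or more unrestricted
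delegations in $\Delta$ leads from $p$ to $q$. Names $a$ and $b$ are
\emph{incomparable} if neither $a\preceq b$ nor $b\preceq a$. A \emph{fork}
consists of names $o,a,b$ such that $o\preceq a$, $o\preceq b$, and $a,b$ are
incomparable.

\begin{example}
Suppose that each key speaks for one user, each user speaks for one
department, and each department speaks for the university. This policy has no
fork, however many principals it contains. It acquires a fork as soon as one
user speaks for two departments.
\end{example}

\section{Semantics}\label{sec:sem}

We use the semantics of Hirsch and Clarkson~\cite{HC12}, keeping only the
components that our formulas and delegations inspect.

\paragraph*{Models.}
A \emph{model} is a tuple $(W,\leq,A,V)$. Here $(W,\leq)$ is a nonempty poset
of worlds, $A_p$ is a binary relation on $W$ for each name $p$, and
$V(\alpha)$ is a set of worlds closed under successors along $\leq$ and along
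every $A_p$. Each $A_p$ satisfies four frame conditions.
\begin{itemize}
\item \textbf{F1.} Whenever $w\,A_p\,v$ and $w\leq w'$, some $v'\geq v$ has
$w'\,A_p\,v'$.
\item \textbf{F2.} Whenever $w\,A_p\,v$ and $v\leq v'$, some $w'\geq w$ has
$w'\,A_p\,v'$.
\item \textbf{IT.} Whenever $w\,A_p\,u\,A_p\,v$, some $w'\geq w$ has
$w'\,A_p\,v$.
\item \textbf{ID.} Whenever $w\,A_p\,v$, some $w'\geq w$ and some $u$ have
$w'\,A_p\,u\,A_p\,v$.
\end{itemize}
We call a model \emph{reflexive}, \emph{transitive}, or \emph{dense} if every
$A_p$ is. Write $w\sees_p v$ if $w\leq w'\,A_p\,v$ for some $w'$.

\paragraph*{Validity.}
Figure~\ref{fig:sem} gives the validity judgment; $\true$, $\false$, $\wedge$
and $\vee$ are evaluated at the current world. The truth of a delegation does
not depend on the world. We write $\Delta\models\phi$, and call $\phi$ a
\emph{consequence} of $\Delta$, if $\phi$ holds at every world of every model
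of $\Delta$. All these definitions are first order in $(W,\leq,A,V)$. Hence
the relation $\Delta\models\phi$ is recursively enumerable.

\begin{figure}[t]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{lcl}
w\models\alpha & \text{iff} & w\in V(\alpha)\\
w\models\phi\imp\psi & \text{iff} &
  \text{every $w'\geq w$ that satisfies $\phi$ satisfies $\psi$}\\
w\models p\says\phi & \text{iff} &
  \text{$v\models\phi$ whenever $w\sees_p v$}\\
w\models p\spk q & \text{iff} & A_q\subseteq A_p\\
w\models p\spk q\on\rho & \text{iff} &
  \text{whenever $u\,A_q\,v$, there is a $v'$ with $u\,A_p\,v'$}\\
 & & \text{such that $v$ and $v'$ agree on $\rho$}
\end{array}
\]
\caption{Propositional validity judgment\label{fig:sem}}
\end{figure}

\paragraph*{NAL models.}
A full NAL model also has domains of individuals, a join semilattice of
principals with a bottom element, and a subprincipal function
$\mathit{sub}$. It must satisfy $A_{p\vee q}\subseteq A_p$ and
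$A_{\mathit{sub}(p,d)}\subseteq A_p$. We take a closed principal term to
denote the same principal at all worlds. Forgetting the extra structure then
gives a model in our sense.

Conversely, each of our models extends to a NAL model. Add principals $\bot$
and $\top$ to the names, forming a lattice in which distinct names have join
$\top$. Let $A_\top$ be empty, and let $A_\bot$ be the transitive closure of
$\bigcup_p A_p$. Both relations satisfy the frame conditions. Use the set of
principals as the domain at every world, and put $\mathit{sub}(p,d)=p$. Thus
$\Delta\models\phi$ is consequence in NAL models.

\paragraph*{Basic properties.}
The following facts do not depend on F1, and the first two do not depend on
IT or ID either.

\begin{lemma}\label{lem:basic}
In every model:
\begin{enumerate}
\item[(a)] If $w\models\phi$ and $w\leq w'$, then $w'\models\phi$.
\item[(b)] Formula $p\says(\phi\imp\psi)$ fails at $w$ iff $w\sees_p v$ for
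some $v$ that satisfies $\phi$ but not $\psi$.
\item[(c)] Relation $\sees_p$ is transitive.
\item[(d)] If $w\sees_p v$, then for every $n$ there is a chain
$w\leq w'\,A_p\,u_1\,A_p\cdots A_p\,u_n\,A_p\,v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is an induction on $\phi$. By F2, $w\sees_p v\leq v'$ implies
$w\sees_p v'$, which gives (b). For (c), apply F2 and then IT. For (d), apply
ID repeatedly to the first $A_p$ step of the chain.
\end{proof}

\section{Undecidability}\label{sec:undec}

Call a policy \emph{strongly undecidable} if its set of consequences is
$\Sigma^0_1$-complete and is recursively inseparable from the set of formulas
that fail in some finite, reflexive, transitive model of the policy. The
undecidability theorem identifies two ways in which this happens.

\begin{theorem}[Undecidability]\label{thm:undec}
Let $\Delta$ be an unrestricted policy.
\begin{enumerate}
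\item[(i)] If $\Delta$ has a fork, then $\Delta$ is strongly undecidable.
\item[(ii)] If names $a$ and $b$ are incomparable in $\Delta$, then there is a
formula $\rho$, mentioning no other name, such that
$\Delta\cup\{a\spk b\on\rho\}$ is strongly undecidable.
\end{enumerate}
\end{theorem}

The proof stores a machine configuration in the shape of the constructive
order above a world. A counter is the height of a ladder, a device familiar
from the construction of undecidable superintuitionistic
calculi~\cite[chapter 16]{CZ97}. A world holds two configurations.
Accessibility for $a$ preserves one of them and accessibility for $b$
preserves the other, so alternating between $a$ and $b$ runs the machine. The
obstacle is that $\mathsf{says}$ can force a formula to be true at all
accessible worlds, but cannot directly force it to be false there.
Lemma~\ref{lem:transfer} overcomes this obstacle using F1.

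\paragraph*{Machines.}
A \emph{two-counter machine} has a finite set $Q$ of states, including a
halting state $h$. Every other state has either one \emph{increment} move, or
one \emph{zero} move and one \emph{decrement} move on the same counter. A zero
move applies when that counter is $0$, and a decrement move applies otherwise.
Each move specifies a next state. A \emph{configuration} is a triple
$c=(i,n_1,n_2)\in Q\times\mathbb{N}^2$. If $i\neq h$, then exactly one move
applies, and it yields a configuration $c^+$. We say that $c$ \emph{cycles} if
the run from $c$ never halts but visits only finitely many configurations.

Two-counter machines can simulate all programs~\cite{Min67}. The programs
that output $0$ form a $\Sigma^0_1$-complete set that is recursively
inseparable from the programs that output $1$. Take a universal machine that
halts on output $0$ and otherwise, after any output, empties a counter and
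repeats a zero move. For this machine, which we now fix, the configurations
whose runs halt form a $\Sigma^0_1$-complete set that is recursively
inseparable from those that cycle.

\paragraph*{Formulas.}
Let $J$ be the disjoint union $\{g\}\cup Q\cup(\{1,2\}\times\mathbb{Z}_3)$.
Take distinct atoms $\alpha_j,\beta_j$ for $j\in J$, and define
\begin{align*}
r_j &= (a\says\neg\alpha_j), & X_j &= \neg r_j\vee\neg\neg r_j,\\
s_j &= (b\says\neg\beta_j), & Y_j &= \neg s_j\vee\neg\neg s_j.
\end{align*}
A \emph{combination} of formulas is built from them with $\wedge$, $\vee$ and
$\imp$. For $k\in\{1,2\}$, let $X^k$ be the triple
$(X_{(k,\ell)})_{\ell\in\mathbb{Z}_3}$, and define $Y^k$ likewise. For a
triple $T$ of formulas, define a formula $Z(T)$ and a triple $\sigma T$ by
\[
Z(T)=T_0\wedge T_1\wedge T_2,\qquad
(\sigma T)_\ell=\bigl(T_\ell\imp T_{\ell+1}\vee T_{\ell+2}\bigr).
\]
An equivalence between triples is read componentwise. Configuration
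$c=(i,n_1,n_2)$ is described by
\[
\Conf_c(X)=X_i\wedge\bigwedge_{k=1,2}\Bigl(Z(\sigma^{n_k}X^k)\wedge
\bigwedge_{m<n_k}\bigl(Z(\sigma^mX^k)\imp X_g\bigr)\Bigr).
\]
A world \emph{displays $c$ in $X$} if it satisfies $\Conf_c(X)$ but not
$X_g$. The same definitions apply to $Y$.

For a move $\mu$ from state $i$ to state $i'$ on counter $k$, define
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\mu & \Pre_\mu & \Upd_\mu\\ \hline
\text{increment} & X_i & (X^k\biimp\sigma Y^k)\wedge(Z(Y^k)\imp Y_g)\\
\text{zero} & X_i\wedge Z(X^k) & X^k\biimp Y^k\\
\text{decrement} & X_i\wedge(Z(X^k)\imp X_g) & \sigma X^k\biimp Y^k
\end{array}
\]
and let
\begin{align*}
\Post_\mu &= Y_{i'}\wedge(X_g\biimp Y_g)\wedge(X^{3-k}\biimp Y^{3-k})
  \wedge\Upd_\mu,\\
S_a &= (X_h\imp X_g)\wedge\bigwedge_\mu\bigl(\Pre_\mu\imp\Post_\mu\vee X_g\bigr).
\end{align*}
Let $S_b$ be $S_a$ with $X$ and $Y$ exchanged. Let $\gamma$ be the conjunction
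of the following formulas, where $j$ ranges over $J$:
\begin{gather}
\begin{gathered}
r_j\imp(a\says r_j),\qquad \neg r_j\imp(a\says\neg r_j),\\
s_j\imp(b\says s_j),\qquad \neg s_j\imp(b\says\neg s_j),
\end{gathered}\tag{G1}\\
(a\says(S_a\imp X_g))\imp X_g,\tag{G2}\\
(b\says(S_b\imp Y_g))\imp Y_g,\tag{G3}\\
(b\says(S_a\imp X_g))\imp Y_g.\tag{G4}
\end{gather}
Finally, put
\[
\delta_c=(\Conf_c(X)\wedge S_a\imp X_g),\qquad
\eta=\gamma\wedge(b\says\gamma),\qquad
\rho=(\eta\wedge S_a\imp X_g).
\]
Formulas G4, $\eta$ and $\rho$ are needed only for part (ii) of the theorem.

\paragraph*{From models to runs.}
We first show that a model in which these formulas behave as intended
contains an infinite run.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\theta$ be a combination of the $X_j$. If $w\models\gamma\wedge\theta$
and $w\sees_a v$, then $v\models\theta$. The same holds for the $Y_j$ and
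$\sees_b$.
\end{lemma}
\begin{proof}
Let $B$ be the set of pairs $(u,v)\in A_a$ with $u\models\gamma$. By F1, F2,
and lemma~\ref{lem:basic}(a), $B$ is a bisimulation for $\leq$: if either
member of a pair in $B$ is moved upward, the other can be moved upward so that
the pair remains in $B$.

Let $(u,v)\in B$. If $u\models\neg r_j$, then $v\models\neg r_j$ by G1. If
$u\not\models\neg r_j$, then some $u'\geq u$ satisfies $r_j$. By F1 there is a
$v'\geq v$ with $u'\,A_a\,v'$. By G1, $v'\models r_j$, so
$v\not\models\neg r_j$. Thus $B$-related worlds agree on every $\neg r_j$.
Since $B$ is a bisimulation, induction shows that they agree on everything
built from the $\neg r_j$ with $\wedge,\vee,\imp,\neg$, and in particular on
$\theta$.

Now if $w\leq w'\,A_a\,v$, then $w'\models\gamma\wedge\theta$ and
$(w',v)\in B$. The proof for $b$ is symmetric.
\end{proof}

\begin{lemma}[Step]\label{lem:step}
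If $v\models S_a$ and $v$ displays $c$ in $X$, then $c^+$ exists and $v$
displays $c^+$ in $Y$. The same holds for $S_b$ with $X$ and $Y$ exchanged.
\end{lemma}
\begin{proof}
Since $X_g$ fails at $v$, so does $X_h$. Hence the state of $c$ is not $h$.
Let $\mu$ be the move that applies to $c$, and let its counter $k$ have value
$n$. The conjuncts of $\Pre_\mu$ are conjuncts of $\Conf_c(X)$, so
$v\models\Post_\mu$. In particular, $v\not\models Y_g$.

The equivalences in $\Post_\mu$ hold at all worlds above $v$, so they permit
replacement inside combinations. This gives the conjuncts of $\Conf_{c^+}(Y)$
for any unchanged counter. For a decrement, $\sigma^mY^k$ is equivalent to
$\sigma^{m+1}X^k$, so the conjuncts for value $n-1$ follow from those for $n$.
For an increment, $\sigma^{m+1}Y^k$ is equivalent to $\sigma^mX^k$. That gives
all the conjuncts for value $n+1$ except $Z(Y^k)\imp Y_g$, which is part of
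$\Upd_\mu$.
\end{proof}

\begin{lemma}\label{lem:run}
Suppose that $v\models S_a$ and $v$ displays $c$ in $X$. Then the run from $c$
is infinite, provided that either
\begin{enumerate}
\item[(i)] $v$ belongs to a set $U$ of worlds that all satisfy $\gamma$, and
$U$ is closed under $\sees_a$ and $\sees_b$; or
\item[(ii)] $v\models\eta$, and the model satisfies $a\spk b\on\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to show that $c^{++}$ exists and that some world $v'$ satisfies
the same hypotheses for $c^{++}$. By lemma~\ref{lem:step}, $v$ displays $c^+$
in $Y$. By G3 and lemma~\ref{lem:basic}(b), there is a $u$ with $v\sees_b u$
that satisfies $S_b$ but not $Y_g$. By lemma~\ref{lem:transfer}, $u$ displays
$c^+$ in $Y$. By lemma~\ref{lem:step}, $u$ also displays $c^{++}$ in $X$.

In case (i), $u\in U$. So G2 gives a $v'\in U$ with $u\sees_a v'$ that
satisfies $S_a$ but not $X_g$.

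In case (ii), $\eta$ is preserved along $\sees_b$ by lemma~\ref{lem:basic}(c),
so $u\models\eta$. By G4 there are worlds $u\leq u'\,A_b\,u''$ such that $u''$
satisfies $S_a$ but not $X_g$. Since $u''\models\eta$, formula $\rho$ fails at
$u''$. The delegation then makes $\rho$ fail at some $A_a$-successor of $u'$.
By lemma~\ref{lem:basic}(b), there is a $v'$ with $u\sees_a v'$ that satisfies
$\eta\wedge S_a$ but not $X_g$.

In both cases $v'$ displays $c^{++}$ in $X$, by lemma~\ref{lem:transfer}.
\end{proof}

\paragraph*{Ladders.}
For the converse, we need posets that represent configurations. Given
$d=(i,n_1,n_2)$, let $K_d$ consist of a least point (the \emph{root}), a
greatest point (the \emph{top}), and points $(k,m,\ell)$ for $k\in\{1,2\}$,
$0\leq m<n_k$, and $\ell\in\mathbb{Z}_3$. Call $m$ the \emph{level} of such a
point. Points with different $k$ are incomparable, and
\[
(k,m,\ell)<(k,m',\ell')\quad\text{iff}\quad
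m\geq m'+2,\ \text{or}\ m=m'+1\text{ and }\ell\neq\ell'.
\]
Give each point $u$ a label $\lambda(u)\subseteq J$. It contains $i$ and no
other state. It contains $g$ unless $u$ is the root. It contains $(k,\ell)$
unless $n_k>0$ and $u\leq(k,0,\ell)$. Labels grow along $\leq$, so we can
evaluate combinations of the $X_j$ in $K_d$ by treating $X_j$ as an atom that
holds where the label contains $j$.

\begin{lemma}\label{lem:ladder}
In $K_d$, formula $(\sigma^mX^k)_\ell$ fails at $u$ iff $m<n_k$ and
$u\leq(k,m,\ell)$. Consequently the root displays $d$ in $X$, and it satisfies
$\Pre_\mu$ iff move $\mu$ applies to $d$.
\end{lemma}
\begin{proof}
Use induction on $m$. The case $m=0$ is the definition of $\lambda$. If
$m\geq n_k$, the components of $\sigma^mX^k$ hold everywhere, and so do those
of $\sigma^{m+1}X^k$. If $m<n_k$, then $(\sigma^{m+1}X^k)_\ell$ fails at $u$
iff some $u'\geq u$ is below $(k,m,\ell+1)$ and $(k,m,\ell+2)$ but not below
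$(k,m,\ell)$. The root and the points of ladder $k$ with level at least $m+2$
are below all three. So the only such $u'$ is $(k,m+1,\ell)$, if that point
exists.

Hence $Z(\sigma^mX^k)$ holds at the root iff $m\geq n_k$. The remaining claims
follow because $X_g$ fails only at the root.
\end{proof}

A \emph{bounded morphism} between posets is a monotone map $f$ such that
$f(u)\leq v$ implies $v=f(u')$ for some $u'\geq u$. Suppose that $d^+$ exists,
and let $N_d$ be the larger of the posets $K_d$ and $K_{d^+}$. (For a zero move
the two posets are the same.) There are bounded morphisms from $N_d$ onto both
posets. One is the identity. If counter $k$ changes, the other is the
\emph{shift}, which sends $(k,0,\ell)$ to the top, sends $(k,m+1,\ell)$ to
$(k,m,\ell)$, and fixes all other points. The shift is a bounded morphism
because it collapses an upward closed set to the top and is an isomorphism on
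the rest. Both maps send only the root to the root.

\paragraph*{From runs to models.}
We now join these posets into a model. Additional maximal worlds give the
$X_j$ and $Y_j$ their intended values, even though atoms must be preserved
along $A_a$ and $A_b$.

\begin{lemma}\label{lem:model}
If the run from $c$ is infinite, then there is a reflexive, transitive model
$M_c$ for the names $a,b$ in which $\gamma$ holds everywhere, $a\spk b\on\rho$
holds, and $\delta_c$ fails at some world. If $c$ cycles, then $M_c$ is
finite.
\end{lemma}
\begin{proof}
Let $C$ be the set of configurations in the run, and let
$C^+=\{d^+:d\in C\}$. Let $K_*$ be a single point with label $J$. Regard $K_*$
and all the $K_d$ as pairwise disjoint. Take disjoint \emph{components}, each
equipped with two bounded morphisms $f_a$ and $f_b$:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|c|c|c}
\text{component} & \text{copy of} & \text{target of }f_a &
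\text{target of }f_b\\ \hline
N^a_d\quad(d\in C) & N_d & K_d & K_{d^+}\\
N^b_d\quad(d\in C^+) & N_d & K_{d^+} & K_d\\
N^*_d\quad(d\in C) & K_d & K_d & K_*
\end{array}
\]
The maps in the first two rows are those described above. In the last row they
are the identity and the constant map. Call the points of the components
\emph{ordinary}.

\emph{Caps.} Add to each component its own maximal worlds $(E,E')$, called
\emph{caps}, one for each pair $E,E'\subseteq J$. For $u$ in the component,
put $u<(E,E')$ iff $\lambda(f_a(u))\subseteq E$ and
$\lambda(f_b(u))\subseteq E'$. Similarly, add to each target poset its own
maximal points $E\subseteq J$, with $u<E$ iff $\lambda(u)\subseteq E$. Extend
the maps by $f_a(E,E')=E$ and $f_b(E,E')=E'$. They remain bounded morphisms:
they are monotone, $f_a(u)<E$ implies $u<(E,J)$, and $f_b(u)<E'$ implies
$u<(J,E')$.

For $p\in\{a,b\}$, put $w\,A_p\,v$ if $f_p(w)=f_p(v)$. This equivalence
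relation satisfies F1. Indeed, if $w\leq w'$, then $f_p(v)\leq f_p(w')$, so
$f_p(v')=f_p(w')$ for some $v'\geq v$. By symmetry it satisfies F2.

\emph{Flags.} Add worlds $a_E$ and $b_E$ for $E\subseteq J$, called
\emph{flags}, each $\leq$-incomparable with all other worlds. Give each flag
an $A_a$-loop and an $A_b$-loop. Give each cap $(E,E')$ an $A_a$-edge to $a_E$
and an $A_b$-edge to $b_{E'}$. The new edges join maximal worlds, so F1 and F2
still hold. Both relations are still reflexive and transitive, which implies
IT and ID. Let $\alpha_j$ hold exactly at the flags $a_E$ with $j\notin E$,
let $\beta_j$ hold exactly at the flags $b_E$ with $j\notin E$, and let other
atoms hold nowhere. A flag has no successor but itself, so this defines a
model $M_c$. It is finite if $C$ is.

\emph{Values of $X_j$ and $Y_j$.} Formula $r_j$ holds at a cap $(E,E')$ or a
flag $a_E$ iff $j\in E$. It holds at an ordinary $u$ iff it holds at every cap
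above $u$, that is, iff $j\in\lambda(f_a(u))$. Formula $\neg r_j$ fails at
every ordinary world, because of the cap $(J,J)$. So the two ends of any
$A_a$-edge agree on $r_j$ and on $\neg r_j$. With the symmetric facts for $b$,
this proves G1.

It also follows that $X_j$ holds at an ordinary $u$ iff
$j\in\lambda(f_a(u))$, and that $Y_j$ holds there iff $j\in\lambda(f_b(u))$.
At a maximal world all the $X_j$ and $Y_j$ hold, hence so do all their
combinations. Caps can therefore be ignored when evaluating combinations.
Since $f_a$ is a bounded morphism, a combination of the $X_j$ holds at an
ordinary $u$ iff it holds at $f_a(u)$. Likewise for the $Y_j$ and $f_b$.

\emph{Steps.} We claim that the root of $N^a_d$ satisfies $S_a$. Above that
root $X_g$ holds, and at the root $X_h$ fails. So by lemma~\ref{lem:ladder} it
suffices to check $\Post_\mu$ for the move $\mu$ that applies to $d$. The
conjuncts for the state, for $g$, and for an unchanged counter are immediate
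from the labels. If counter $k$ changes, let $T$ be whichever of $X^k,Y^k$
represents the larger value, and let $T'$ be the other. By
lemma~\ref{lem:ladder}, $(\sigma T)_\ell$ fails exactly at the points
$u\leq(k,1,\ell)$, or nowhere if there is no level $1$. By the definition of
the shift, the same is true of $T'_\ell$. So $\sigma T\biimp T'$ holds. For an
increment, $Z(Y^k)\imp Y_g$ also holds, because $Z(Y^k)$ fails at the root.
This proves the claim.

Symmetrically, the root of $N^b_d$ satisfies $S_b$. The root of $N^*_d$ does
not satisfy $S_a$: it satisfies some $\Pre_\mu$, but it satisfies neither
$X_g$ nor $X_g\biimp Y_g$. Formula $\delta_c$ fails at the root of $N^a_c$.

\emph{G2--G4.} If $X_g$ fails at $w$, then $f_a(w)$ is the root of $K_d$ for
some $d\in C$. So the root of $N^a_d$ is an $A_a$-successor of $w$, and the
antecedent of G2 fails at $w$. If $Y_g$ fails at $w$, then $f_b(w)$ is the root
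of $K_{d^+}$ for some $d\in C$. So the roots of $N^b_{d^+}$ and $N^a_d$ are
$A_b$-successors of $w$, and the antecedents of G3 and G4 fail at $w$. Thus
$\gamma$ holds everywhere, and so does $\eta$.

\emph{The delegation.} Formula $\rho$ fails at the root of each $N^a_d$. It
holds at the root of each $N^*_d$ and at every world that is not a root. The
root of any component has the roots of some $N^a_d$ and $N^*_d$ among its
$A_a$-successors, so it can match either truth value of $\rho$. A world $w$
that is not a root has no root of any $N^a_d$ or $N^b_d$ among its
$A_b$-successors. Those successors therefore satisfy $\rho$, and they are
matched by $w$ itself.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:undec}]
For part (i), let $o,a,b$ be a fork, and put
$\phi_c=((o\says\gamma)\imp(o\says\delta_c))$. For part (ii), put
$\phi_c=(\eta\imp\delta_c)$.

Suppose that $\phi_c$ fails in a model of the policy in question. In part
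(i), there are worlds $w\sees_o v$ such that $w\models o\says\gamma$,
$v\models S_a$, and $v$ displays $c$ in $X$. The set $\{u:w\sees_o u\}$ is
closed under $\sees_a$ and $\sees_b$, because these relations are contained in
the transitive relation $\sees_o$. In part (ii), some world satisfies
$\eta\wedge S_a$ and displays $c$ in $X$. Either way, lemma~\ref{lem:run}
shows that the run from $c$ is infinite.

Conversely, suppose that the run is infinite. Extend $M_c$ to all names by
letting $A_p$ be the reflexive, transitive closure of
$\bigcup\{A_q : q\in\{a,b\},\ p\preceq q\}$. Since $a$ and $b$ are
incomparable, their relations do not change. F1, F2, and preservation of atoms
pass to unions and compositions. So this is a reflexive, transitive model of
$\Delta\cup\{a\spk b\on\rho\}$. In it, $\phi_c$ fails wherever $\delta_c$
does.

Thus $\phi_c$ is a consequence iff the run from $c$ halts, and $\phi_c$ fails
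in a finite, reflexive, transitive model if $c$ cycles. The theorem follows
from the choice of machine.
\end{proof}

\paragraph*{Consequences.}
By inseparability, these problems stay undecidable over any class of models
that contains the finite, reflexive, transitive ones. For example, it does not
help to admit only models that validate NAL's hand-off rules, which infer a
delegation to speak for $q$ from $q$'s affirmation of it. All reflexive models
validate those rules. Over finite models, consequence is co-recursively
enumerable and undecidable, so it has no sound and complete effective proof
system.

Subprincipals create forks without any delegation, since $A_{o.0}$ and
$A_{o.1}$ are always contained in $A_o$. In the NAL model built in
section~\ref{sec:sem}, we may interpret $0$ and $1$ as distinct individuals
and set $\mathit{sub}(o,0)=a$ and $\mathit{sub}(o,1)=b$. Hence propositional
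validity is undecidable even if the only principal terms are $o$, $o.0$ and
$o.1$.

The construction also applies outside NAL. An \emph{IK model} has one relation
$R$ satisfying F1 and F2, with a modality $\Box$ interpreted like
$\mathsf{says}$. Its atoms need only be preserved along $\leq$. A formula is a
\emph{global consequence} of $\chi$ if it holds throughout every IK model
throughout which $\chi$ holds.

\begin{corollary}\label{cor:ik}
There is a $\Diamond$-free formula whose set of $\Diamond$-free global
consequences in IK is $\Sigma^0_1$-complete.
\end{corollary}
\begin{proof}
Take new atoms $e_a,e_b$, and let $\phi^\circ$ result from replacing each
$p\says\psi$ in $\phi$ by $\Box(e_p\imp\psi^\circ)$. In an IK model, the
relations $A_p=\{(w,v)\in R:v\models e_p\}$ satisfy F1 and F2. By F2, they
give $\phi$ the same truth values as $\phi^\circ$. The proof of
lemma~\ref{lem:run}(i) uses no other property of $A_a$ and $A_b$. So if the
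run from $c$ halts, $\delta_c^\circ$ is a global consequence of
$\gamma^\circ$.

If the run is infinite, take two copies $W\times\{a\}$ and $W\times\{b\}$ of
the poset and valuation of $M_c$. Let $e_p$ hold on $W\times\{p\}$, and put
$(w,p)\,R\,(v,q)$ iff $w\,A_q\,v$. This is an IK model in which
$(w,p)\models\phi^\circ$ iff $w\models\phi$. So $\gamma^\circ$ holds
throughout it and $\delta_c^\circ$ does not. Finally, global consequence is
first-order definable, hence recursively enumerable.
\end{proof}

\section{Decidability}\label{sec:dec}

The decidability theorem states that, among unrestricted policies, forks are
the only source of undecidability.

\begin{theorem}[Decidability]\label{thm:dec}
There is an algorithm that, given an unrestricted policy $\Delta$ without a
fork and a formula $\phi$, decides whether $\Delta\models\phi$.
\end{theorem}

Consequences can already be enumerated, so we need a checkable certificate for
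$\Delta\not\models\phi$. We first describe countermodels by sets of finite
trees. We then show that, in the absence of forks, finitely many forbidden
trees determine such a set. Fix $\phi$ and an unrestricted policy $\Delta$,
and let $\Sigma$ be the set of subformulas of $\phi$. The absence of forks is
not used until lemma~\ref{lem:chain}.

We may confine attention to transitive models. Replacing each $A_p$ by its
transitive closure preserves the frame conditions, the condition on atoms, and
the inclusions in $\Delta$. By lemma~\ref{lem:basic}(c), it changes no
$\sees_p$, and hence no truth value of a formula.

\paragraph*{Diagrams.}
A \emph{scope} is a subset of $\Sigma$ that is closed under subformulas and
contains all atoms of $\Sigma$. It records which formulas matter at a given
place. A name $q$ is \emph{relevant} to a scope $L$ if $L$ contains some
$p\says\psi$ with $p\preceq q$. Let $L/q$ be the least scope containing all
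such members of $L$. Then $L/q\subseteq L$ and $(L/q)/q=L/q$. If $q$ is
relevant to $L$, it is relevant to $L/q$.

A \emph{diagram} $D$ is a finite rooted tree with the following data.
\begin{itemize}
\item Each edge $e$ has a name $q_e$.
\item The root has scope $\Sigma$. If $e$ leads from $x$ to its child $y$,
then $q_e$ is relevant to $L(x)$, and $e$ and $y$ have scope
$L(e)=L(y)=L(x)/q_e$.
\item Each vertex $x$ has a \emph{type} $t(x)\subseteq L(x)$, and each edge
$e$ has a type $t(e)\subseteq L(e)$.
\end{itemize}
The \emph{space} $|D|$ is obtained by filling every edge with a copy of the
rationals in $(0,1)$. These \emph{edge points} inherit the name, scope and type
of their edge. The points of $|D|$ are its vertices and edge points, ordered
away from the root. Put $x\,R_p\,y$ if $x$ strictly precedes $y$ and every edge
point strictly between them has a name $q\succeq p$. We regard $|D|$ as the
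structure consisting of its points, the relations $R_p$, and the maps $L$ and
$t$.

Each $R_p$ is transitive and dense, and $p\preceq q$ implies
$R_q\subseteq R_p$. If $x\,R_p\,y$ and $p\says\psi$ belongs to $L(x)$, then it
belongs to $L(y)$, and so does $\psi$.

Diagram $D$ is \emph{coherent} if the following hold at every point $x$ of
$|D|$, for formulas in $L(x)$.
\begin{itemize}
\item Type $t(x)$ contains $\true$ and omits $\false$. It contains a
conjunction iff it contains both conjuncts, and a disjunction iff it contains
a disjunct. If it contains $\psi\imp\chi$ and $\psi$, it contains $\chi$.
\item If $x\,R_p\,y$, then $t(y)$ contains every atom in $t(x)$ and every
$\psi$ such that $p\says\psi$ is in $t(x)$.
\end{itemize}

\paragraph*{Saturated sets.}
An \emph{enlargement} of a diagram has the same tree and names, and its types
contain the original ones. A \emph{subdivision} inserts a vertex into an edge.
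Both halves keep the name and type of that edge, and the new vertex receives
the same type. Any edge point can be turned into a vertex by a subdivision,
without changing the space up to isomorphism.

A set $\cS$ of diagrams is \emph{saturated} if every $D\in\cS$ is coherent and
satisfies three conditions.
\begin{itemize}
\item \textbf{S1.} Every subdivision of $D$ is in $\cS$.
\item \textbf{S2.} If $x$ is a vertex and $\psi\imp\chi$ is in
$L(x)\setminus t(x)$, then $\cS$ contains an enlargement of $D$ in which the
type of $x$ contains $\psi$ and omits $\chi$.
\item \textbf{S3.} If $x$ is a vertex and $p\says\psi$ is in
$L(x)\setminus t(x)$, then $\cS$ contains a diagram consisting of an
enlargement of $D$ and one new edge. That edge has name $p$ and leads from $x$
to a new leaf whose type omits $\psi$.
\end{itemize}
We say that $\cS$ \emph{refutes} $\phi$ if it contains a one-vertex diagram
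whose type omits $\phi$.

\begin{lemma}\label{lem:exist}
If a saturated set refutes $\phi$, then $\phi$ fails in a transitive, dense
model of $\Delta$.
\end{lemma}
\begin{proof}
Let $\cS$ be the set. A \emph{picture} is a structure $G$ whose points are
real numbers and which is isomorphic to $|D|$ for some $D\in\cS$. Pictures are
countable, so unused points are always available. Put $G\sqsubseteq G'$ if
$G'$ contains the points of $G$, contains each relation $R_p^G$, and gives each
point of $G$ the same scope and at least the same type. This is a partial
order.

The worlds are the pairs $(G,x)$ with $x$ a point of $G$. Define
\[
\begin{array}{lcl}
(G,x)\leq(G',x') & \text{iff} & G\sqsubseteq G'\text{ and }x=x',\\
(G,x)\,A_p\,(G',x') & \text{iff} & G=G'\text{ and }x\,R^G_p\,x',\\
(G,x)\in V(\alpha) & \text{iff} & \alpha\in t^G(x).
\end{array}
\]
F1 and F2 hold because $R_p$ grows along $\sqsubseteq$. Each $A_p$ is
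transitive and dense, and the inclusions in $\Delta$ hold. Atoms are preserved
along $\leq$ by definition and along $A_p$ by coherence.

We show by induction on $\theta$ that, if $\theta\in L(x)$, then
$(G,x)\models\theta$ iff $\theta\in t^G(x)$. Only implication and
$\mathsf{says}$ need comment. If such a $\theta$ is in $t^G(x)$, it is in
$t^{G'}(x)$ for all $G'\sqsupseteq G$. Coherence and the induction hypothesis
then give $(G,x)\models\theta$. If $\theta\notin t^G(x)$, use S1 to choose a
diagram for $G$ in which $x$ is a vertex. For $\theta=(\psi\imp\chi)$,
condition S2 gives a $G'\sqsupseteq G$ in which the type of $x$ contains
$\psi$ and omits $\chi$. For $\theta=(p\says\psi)$, condition S3 gives a
$G'\sqsupseteq G$ and a point $y$ with $x\,R_p^{G'}\,y$ and
$\psi\in L(y)\setminus t^{G'}(y)$. In both cases the induction hypothesis
gives $(G,x)\not\models\theta$.

A picture of the one-vertex diagram now supplies a world where $\phi$ fails.
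\end{proof}

\paragraph*{Realizable diagrams.}
A \emph{realization} of a finite set $F\subseteq|D|$ is a map $u$ from $F$ to
the worlds of some transitive model of $\Delta$, such that for $x,y\in F$,
\[
x\,R_p\,y\ \text{ implies }\ u(x)\,A_p\,u(y),\qquad
t(x)=\{\psi\in L(x):u(x)\models\psi\}.
\]
Diagram $D$ is \emph{realizable} if every finite subset of $|D|$ has a
realization. Different subsets may have unrelated realizations. That freedom
accommodates ID, which subdivides an accessibility step only after moving its
source.

\begin{lemma}\label{lem:real}
The set of realizable diagrams is saturated. If $\Delta\not\models\phi$, it
refutes $\phi$.
\end{lemma}
\begin{proof}
A world where $\phi$ fails realizes a one-vertex diagram whose type omits
$\phi$. Coherence follows by realizing sets of one or two points. S1 holds
because subdivision does not change the space.

For $n\geq1$, an \emph{$n$-sample} of a diagram consists of all its vertices
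and $n$ points on each edge. Any two $n$-samples are isomorphic. So a diagram
is realizable iff its $n$-samples have realizations for infinitely many $n$. A
sample is itself a finite tree, in which two consecutive points $y,y'$ lie
along a single edge $e$ of the diagram. A map $u$ from a sample to a
transitive model of $\Delta$ preserves every $R_p$ iff
\begin{equation}\label{eq:consec}
u(y)\,A_{q_e}\,u(y')\quad\text{for all such consecutive points $y,y'$.}
\end{equation}

Suppose that $u$ satisfies \eqref{eq:consec} and that $u(x)\leq w$. Then there
is a map $u'$ satisfying \eqref{eq:consec}, with $u'(x)=w$ and $u\leq u'$
pointwise. To build it, work outward from $x$ through the sample, using F1 to
pass to a child and F2 to pass to a parent. Call $u'$ a \emph{lifting} of $u$
to $w$.

Now let $D$ be realizable, and let $x$ be a vertex as in S2 or S3. Fix $n$, put
$N=2^{|\Sigma|}n$, and let $u$ realize an $N$-sample of $D$. For S2, choose
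$w\geq u(x)$ that satisfies $\psi$ but not $\chi$, and let $u'$ be a lifting of
$u$ to $w$. For S3, use lemma~\ref{lem:basic}(d) to choose
\[
u(x)\leq w\,A_p\,v_1\,A_p\cdots A_p\,v_N\,A_p\,v
\quad\text{with}\quad v\not\models\psi.
\]
Let $u'$ be a lifting of $u$ to $w$. Attach a new edge named $p$ at $x$, and
extend $u'$ by sending $N$ points of that edge to $v_1,\dots,v_N$ and its leaf
to $v$.

In either case, give each sampled point $y$ the new type
$\{\theta\in L(y):u'(y)\models\theta\}$. For old points, this contains the old
type by lemma~\ref{lem:basic}(a). On each edge, at least $n$ of the $N$ sampled
points have the same new type. Keep $n$ such points, and assign their type to
the edge. The result is a diagram $D_n$ of the form demanded by S2 or S3, and
the restriction of $u'$ realizes an $n$-sample of $D_n$. Only finitely many
diagrams have that form. One of them equals $D_n$ for infinitely many $n$, and
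it is realizable.
\end{proof}

\paragraph*{Embeddings.}
Consider finite rooted trees whose vertices have colors from a finite linear
order. A \emph{gap embedding} between two such trees is an injection $f$ on
vertices that preserves colors and nearest common ancestors, and satisfies the
following condition: if $y$ is a child of $x$, then every vertex strictly
between $f(x)$ and $f(y)$ has color at least that of $y$. Friedman's
theorem~\cite{Sim85} states that, for a fixed set of colors, every infinite
sequence of trees contains a tree that gap embeds into a later one. It follows
that any set of trees has a finite subset such that every tree in the set
admits a gap embedding from a member of that subset.

Call a name $q$ \emph{stable} for a scope $L$ if $q$ is relevant to $L$ and
$L/q=L$.

\begin{lemma}\label{lem:chain}
If $\Delta$ has no fork, any two names stable for the same scope are
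comparable.
\end{lemma}
\begin{proof}
Let $p\says\psi$ be a longest $\mathsf{says}$ formula in the scope $L$, and
let $q$ be stable for $L$. Since $p\says\psi$ is in $L/q$, it is a subformula
of some $p'\says\psi'$ in $L$ with $p'\preceq q$. By maximality of length the
two formulas are equal, so $p\preceq q$. Thus two incomparable stable names
would form a fork with $p$.
\end{proof}

We encode a diagram as a colored tree. The color of the root is its type,
tagged as a root color. If edge $e$ leads from $x$ to $y$, the color of $y$ is
\[
(L(x),\ q_e,\ t(e),\ t(y)).
\]
This color is \emph{stable} if $q_e$ is stable for $L(x)$. There are finitely
many colors, and the color of a vertex determines its scope. Order the colors
linearly, with all the stable ones first. Arrange the stable ones by
increasing size of $\{p:p\preceq q_e\}$, breaking ties arbitrarily.

\begin{lemma}\label{lem:down}
Suppose that $\Delta$ has no fork. If diagram $D$ gap embeds into a realizable
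diagram $D'$, then $D$ is realizable.
\end{lemma}
\begin{proof}
Let $f$ be the embedding, let $e$ be an edge of $D$ from $x$ to $y$, and put
$L=L(x)$. Write the path from $f(x)$ to $f(y)$ as $y_0,\dots,y_k$, and let
$q_i$ be the name of the edge entering $y_i$. Since colors are preserved, the
last edge of the path has the name, scope and type of $e$, and
$L(y_0)=L(y_{k-1})=L$.

We claim that $q_e\preceq q_i$ for all $i$. This is clear for $i=k$, so let
$0<i<k$. Scopes can only shrink along a path, so $y_0,\dots,y_{k-1}$ all have
scope $L$. Hence $q_i$ is stable for $L$, and $y_i$ has a stable color. By the
gap condition, the color of $y$ is no greater, so it too is stable. By
lemma~\ref{lem:chain}, $q_e$ and $q_i$ are comparable. If $q_e\preceq q_i$
failed, then $\{p:p\preceq q_i\}$ would be a proper subset of
$\{p:p\preceq q_e\}$, and $y_i$ would have a smaller color than $y$. This
proves the claim.

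Extend $f$ to a map $|D|\to|D'|$ by sending the points of each edge $e$
isomorphically to those of the last edge of the corresponding path. This map
preserves scopes and types. By the claim, it preserves $R_p$ between points
along a single edge, endpoints included. By transitivity, it preserves $R_p$
everywhere. So a finite $F\subseteq|D|$ is realized by composing $f$ with a
realization of $f(F)$.
\end{proof}

\paragraph*{Certificates.}
For a finite set $B$ of diagrams, let $\cS_B$ be the set of diagrams into which
no member of $B$ gap embeds.

\begin{lemma}\label{lem:mso}
Given $\Delta$, $\phi$ and $B$, it is decidable whether $\cS_B$ is saturated
and refutes $\phi$.
\end{lemma}
\begin{proof}
There are finitely many one-vertex diagrams, so refutation can be checked
directly. For saturation, we use the decidability of the monadic second-order
theory of finite rooted trees with the ancestor order~\cite{TW68,Rab69}. A
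coloring is a finite tuple of sets of vertices, so that theory can quantify
over colorings.

Three properties of a coloring are first order in the colors and the ancestor
order. That it encodes a diagram is a condition on the root and on
parent--child pairs. Coherence is a condition on pairs of vertices or edges
(including an edge paired with itself) and on the names along the path between
them; an edge is represented by the vertex it enters. That a fixed member of
$B$ gap embeds is expressed with one existential quantifier for each of its
vertices. Hence membership in $\cS_B$ is expressible. By relativization, so is
membership for a coloring of the tree obtained by removing one nonroot vertex
from the ancestor order.

Condition S2 says that, for every coloring in $\cS_B$ and every vertex whose
color meets the premise, the same tree has a suitably related coloring in
$\cS_B$. For S1 and S3, we work in the larger of the two trees involved.
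Condition S1 says that, for every nonroot vertex $y$ with exactly one child, if
a coloring of the tree without $y$ is in $\cS_B$, then so is the coloring that
encodes its subdivision at $y$. Condition S3 says that, for every nonroot leaf
$y$, if a coloring of the tree without $y$ is in $\cS_B$ and meets the premise
at the parent of $y$, then the whole tree has a suitably related coloring in
$\cS_B$. In each case, the relation between the two colorings is a finite case
distinction on colors. Taking a conjunction over the formulas in $\Sigma$, we
effectively obtain a sentence that holds in all finite trees iff $\cS_B$ is
saturated.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:dec}]
Run two searches in parallel. The first enumerates the consequences of
$\Delta$ and answers yes if it finds $\phi$. The second enumerates finite sets
$B$ of diagrams and answers no if some $\cS_B$ is saturated and refutes
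$\phi$. The second search is effective by lemma~\ref{lem:mso}, and its answer
is correct by lemma~\ref{lem:exist}.

If $\Delta\models\phi$, the first search terminates. Suppose that
$\Delta\not\models\phi$. By Friedman's theorem, there is a finite set $B$ of
unrealizable diagrams such that every unrealizable diagram admits a gap
embedding from a member of $B$. By lemma~\ref{lem:down}, no realizable diagram
admits one. So $\cS_B$ is exactly the set of realizable diagrams, and the
second search terminates by lemma~\ref{lem:real}.
\end{proof}

Together, theorems~\ref{thm:undec} and~\ref{thm:dec} classify all unrestricted
policies. They also settle the case in which delegation is used as a
connective.

\begin{corollary}[Dichotomy]\label{cor:dich}
The consequences of an unrestricted policy are decidable iff the policy has no
fork. If unrestricted delegations may occur as subformulas, then propositional
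validity is decidable with at most two names and $\Sigma^0_1$-complete with
three or more.
\end{corollary}
\begin{proof}
The first statement is immediate. With three names, a fork can be placed in
the antecedent of an implication.

For at most two names, regard each preorder $\preceq$ on the names as a policy
$\Delta_\preceq$. Let $\phi_\preceq$ result from replacing each $p\spk q$ in
$\phi$ by $\true$ if $p\preceq q$ and by $\false$ otherwise. We claim that
$\phi$ is valid iff $\Delta_\preceq\models\phi_\preceq$ for every $\preceq$.
The delegations true in any model form a preorder, which gives one direction.
For the other, take a model of $\Delta_\preceq$ in which $\phi_\preceq$ fails.
For each name $q$, add an isolated world that has an $A_p$-loop exactly when
$p\preceq q$. Now $p\spk q$ holds iff $p\preceq q$, so $\phi$ fails. No
$\Delta_\preceq$ has a fork, so theorem~\ref{thm:dec} applies.
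\end{proof}

\section{Removing F1}

The last theorem shows that the undecidability comes from the interaction
between F1 and the constructive order. It disappears if either is removed. The
proof is a filtration argument of a standard kind~\cite{CZ97}.

\begin{theorem}\label{thm:nof1}
Change the definition of a model either by deleting F1 or by requiring $\leq$
to be equality. Then, for every policy $\Delta$ and formula $\phi$, if
$\Delta\not\models\phi$, there is a countermodel with $2^{O(n)}$ worlds, where
$n$ is the total length of $\Delta$ and $\phi$. In particular, consequence is
decidable.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of the subformulas of $\phi$ and, for each restricted
delegation $p\spk q\on\rho$ in $\Delta$, the subformulas of $q\says\rho$ and
$q\says\neg\rho$. Given a countermodel, let $[w]$ be the set of formulas in
$\Sigma$ that hold at $w$. These sets are the new worlds. Order them by
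inclusion in the first variant and by equality in the second. An atom holds at
$s$ iff it belongs to $s$.

Put $s\,Q_p\,s'$ if $s'$ contains every atom in $s$, and contains both $\psi$
and $p'\says\psi$ whenever $p'\says\psi$ is in $s$ and $p'\preceq p$. Relation
$Q_p$ is transitive. By lemma~\ref{lem:basic}(c), $w\sees_p v$ implies
$[w]\,Q_p\,[v]$. Define
\[
s\,A'_p\,s'\quad\text{iff}\quad
s\,Q_p\,m\,Q_p\,m\,Q_p\,s'\text{ for some new world }m.
\]
Relation $A'_p$ is contained in $Q_p$, and it is transitive and dense. It
satisfies F2 because it is preserved by enlarging $s'$. Also, $p\preceq q$
implies $A'_q\subseteq A'_p$. Moreover, $w\sees_p v$ implies
$[w]\,A'_p\,[v]$, because a long enough chain from lemma~\ref{lem:basic}(d)
has $[u_i]=[u_j]$ for some $i<j$.

By induction on $\psi\in\Sigma$, formula $\psi$ holds at $s$ iff $\psi\in s$.
Indeed, an implication or $\mathsf{says}$ formula in $s$ holds at $s$ by the
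definitions of the order and of $Q_p$. If one is absent from $[w]$, its failure
at $w$ has a witness $v$, and $[v]$ witnesses its failure at $[w]$.

It remains to check each $p\spk q\on\rho$ in $\Delta$. Let $[w]\,A'_q\,s$. If
$\rho\notin s$, then $q\says\rho$ fails at $w$. If $\rho\in s$, then
$q\says\neg\rho$ fails at $w$. In either case, using
lemma~\ref{lem:basic}(b) for the second, there are worlds
$w\leq w'\,A_q\,v$ such that $v$ agrees with $s$ on $\rho$. The delegation
gives a $v'$ with $w'\,A_p\,v'$ that agrees with $v$ on $\rho$. Then
$[w]\,A'_p\,[v']$, as required.
\end{proof}

Two questions about the semantics with F1 remain open. The proof of
theorem~\ref{thm:dec} gives no useful bound on running time, so we do not know
the complexity of the decidable cases. And theorem~\ref{thm:undec}(ii) needs
two incomparable names; we have not determined whether restricted delegation
can cause undecidability when all names are comparable.

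\begin{thebibliography}{99}

\bibitem{CZ97}
A.~Chagrov and M.~Zakharyaschev.
\emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{DM23}
A.~Das and S.~Marin.
On intuitionistic diamonds (and lack thereof).
In \emph{Proc.\ TABLEAUX}, 2023.

\bibitem{FS84}
G.~Fischer Servi.
Axiomatizations for some intuitionistic modal logics.
\emph{Rend.\ Sem.\ Mat.\ Univ.\ Politec.\ Torino}, 42, 1984.

\bibitem{GKWZ06}
D.~Gabelaia, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev.
Non-primitive recursive decidability of products of modal logics with
expanding domains.
\emph{Annals of Pure and Applied Logic}, 142, 2006.

\bibitem{GA08}
D.~Garg and M.~Abadi.
A modal deconstruction of access control logics.
In \emph{Proc.\ FoSSaCS}, 2008.

\bibitem{GGN12}
D.~Garg, V.~Genovese, and S.~Negri.
Countermodels from sequent calculi in multi-modal logics.
In \emph{Proc.\ LICS}, 2012.

\bibitem{GKMMS23}
M.~Girlando, R.~Kuznets, S.~Marin, M.~Morales, and L.~Stra{\ss}burger.
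Intuitionistic S4 is decidable.
In \emph{Proc.\ LICS}, 2023. arXiv:2304.12094.

\bibitem{GKMS26}
M.~Girlando, R.~Kuznets, S.~Marin, and L.~Stra{\ss}burger.
A decision procedure for intuitionistic modal logic IS4 (and IK4).
arXiv:2609.24922, 2026.

\bibitem{Gre99}
C.~Grefe.
\emph{Fischer Servi's Intuitionistic Modal Logic and Its Extensions}.
PhD thesis, Freie Universit\"at Berlin, 1999.

\bibitem{dGSC25}
J.~de Groot, I.~Shillito, and R.~Clouston.
Semantical analysis of intuitionistic modal logics between CK and IK.
In \emph{Proc.\ LICS}, 2025. arXiv:2408.00262.

\bibitem{HC12}
A.~K. Hirsch and M.~R. Clarkson.
Nexus Authorization Logic (NAL): Logical results.
arXiv:1211.3700, 2012.

\bibitem{HC13}
A.~K. Hirsch and M.~R. Clarkson.
Belief semantics of authorization logic.
In \emph{Proc.\ CCS}, 2013. arXiv:1302.2123.

\bibitem{Lyo25}
T.~S. Lyon.
Nested sequents for intuitionistic multi-modal logics: Modularity,
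cut-elimination, and undecidability.
arXiv:2511.22174, 2025.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Pia26}
M.~Piazza.
A Kruskal decision procedure for intuitionistic modal logic IK4.
arXiv:2608.10283, 2026.

\bibitem{PS86}
G.~Plotkin and C.~Stirling.
A framework for intuitionistic modal logics.
In \emph{Proc.\ TARK}, 1986.

\bibitem{Rab69}
M.~O. Rabin.
Decidability of second-order theories and automata on infinite trees.
\emph{Transactions of the American Mathematical Society}, 141, 1969.

\bibitem{SWS11}
F.~B. Schneider, K.~Walsh, and E.~G. Sirer.
Nexus Authorization Logic (NAL): Design rationale and applications.
\emph{ACM Transactions on Information and System Security}, 14(1), 2011.

\bibitem{Sim94}
A.~K. Simpson.
\emph{The Proof Theory and Semantics of Intuitionistic Modal Logic}.
PhD thesis, University of Edinburgh, 1994.

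\bibitem{Sim85}
S.~G. Simpson.
Nonprovability of certain combinatorial properties of finite trees.
In \emph{Harvey Friedman's Research on the Foundations of Mathematics}.
North-Holland, 1985.

\bibitem{TW68}
J.~W. Thatcher and J.~B. Wright.
Generalized finite automata theory with an application to a decision problem
of second-order logic.
\emph{Mathematical Systems Theory}, 2, 1968.

\end{thebibliography}

\end{document}
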